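\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}

\title{First-order adaptation of a planar Steiner network\\ by a telescoping sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Euclidean Steiner minimum tree is a shortest network joining given terminals in the plane, possibly through extra junctions called Steiner points. Rosenberg, Ye and Anderson gave a first-order formula, involving an inverse Hessian, for the motion of the Steiner points under a small perturbation of the terminals that preserves the edge set. We give an elementary proof of their theorem, including the invertibility of the Hessian. One telescoping sum shows that the true displacement and its linear prediction are given by the same explicit expression, evaluated at the new and the old edge lengths respectively. Subtracting the two gives the theorem with a quadratic error. The proof needs neither the implicit function theorem nor the uniqueness or continuity of minimisers.
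\end{abstract}

\noindent\textit{Keywords:} Steiner tree, network optimisation, perturbed networks, Maxwell's formula.

\section{Introduction}

The Euclidean Steiner tree problem asks for a shortest network that joins finitely many \textit{terminals} in $\mathbb R^2$. The network may branch at further points, called \textit{Steiner points}, and a solution is a Euclidean Steiner minimum tree (ESMT). Its local structure is classical \citep{GP}. Finding an ESMT is NP-hard \citep{GGJ}, although the Steiner points can be constructed efficiently once the edge set is known \citep{Melzak,Hwang}.

This paper concerns the response of an ESMT to a movement of its terminals, a subject that goes back at least to the variational method of \citet{RT}. The \textit{first-order approximation theorem} of \citet{RYA} treats small perturbations $\delta t$ that preserve the edge set. It states that the Steiner points move by
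\begin{equation}\label{eq:main}
\delta s=-\Big(\frac{\partial^2J}{\partial s^2}\Big)^{-1}\frac{\partial^2J}{\partial t\,\partial s}\,\delta t+o(\|\delta t\|),
\end{equation}
where $J$ is the total length. Two things have to be proved: that the inverse exists, and that the true Steiner points follow the linear prediction.

\citet{RYA} prove the first by splitting the Hessian into semidefinite block matrices and intersecting their nullspaces.\footnote{One step there needs repair. Their equation (20) is used to conclude that a nullvector takes equal values at adjacent Steiner points. The block in question has rank one, so it only forces the difference of the values to be parallel to the edge.} For the second they differentiate the stationarity condition, taking the differentiability of the Steiner points for granted. The simplest earlier argument known to us that addresses both points is due to \citet[Assertion~4.10 and Lemma~4.11]{IT15}. They show, in any dimension, that the Steiner points of a nondegenerate minimal binary tree depend analytically on the terminals, and \eqref{eq:main} follows by the chain rule. Their argument has four ingredients:
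\begin{enumerate}[label=(\roman*),nosep]
\item a quoted theorem that the minimiser with the given edge set is unique;
\item nonnegativity of the second variation of length, with its equality case;
\item an argument at a Steiner point adjacent to two terminals, which has to be continued inductively through the tree when the variation vanishes at that point;
\item the implicit function theorem.
\end{enumerate}

The contribution of this paper is a proof of \eqref{eq:main} in which one telescoping sum replaces all four. The sum gives an explicit expression $F_v(w)$ at each Steiner point $v$, linear in $\delta t$ and depending on positive edge weights $w$. With $\ell$ and $\ell'$ the old and new edge lengths, we show that under the above assumptions
\[
\text{predicted displacement of }v=F_v(\ell),\qquad
\text{true displacement of }v=F_v(\ell').
\]
The first equation at $\delta t=0$ gives invertibility, and the difference of the two gives \eqref{eq:main}. Calculus is used only to write down the matrices in the statement. Like the theorem of \citet{RYA}, our argument is planar; it does not recover the higher-dimensional result of \citet{IT15}.

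The telescoping sum itself is old. It is the one behind Maxwell's formula for the length of a Steiner tree \citep{Maxwell,GP}. The complex form of that formula, and the fact that the edge directions of a full Steiner tree are fixed by one direction and the cyclic orders at the Steiner points, appear in \citet[Section~1]{IT11}; see also \citet{US}. Summing over a single branch is akin to the replacement of a branch by one point in \citet{Melzak}. Pairing the change of direction with the change of an edge, as in \eqref{eq:turn} below, is the usual monotonicity computation of convex analysis. What we add is Lemma~\ref{lem:branch} and its use with two choices of weights.

Section~\ref{sec:background} states the problem and Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:examples} illustrates the formulas, and Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Formulation}\label{sec:background}

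We recall the local structure of an ESMT and then state the perturbation problem.

\subsection{Euclidean Steiner Minimum Trees}

Each node $x$ of a graph has a position $p_x\in\mathbb R^2$, and edges are straight segments.

\begin{prob}[Euclidean Steiner tree problem]
Given a set $T$ of $n\ge2$ terminals, find a connected graph $\mathcal T=(T\cup S,\mathcal E)$ of least total length.
\end{prob}

As usual, the set $S$ of Steiner points contains no point that merely subdivides an edge. We use only the following standard properties of an ESMT \citep{GP}.
\begin{enumerate}[label=P\arabic*,nosep]
\item\label{P1} It is a tree, and its edges have positive length.
\item\label{P2} Each Steiner point has exactly three edges, and they meet at angles of $2\pi/3$.
\end{enumerate}
Terminals need not be leaves, and they may be adjacent to each other. We assume $k=|S|\ge1$, since otherwise there is nothing to prove.

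Three unit vectors $\nu_1,\nu_2,\nu_3$ at mutual angles $2\pi/3$ sum to zero, and up to scale this is the only linear relation among them. They also satisfy
\begin{equation}\label{eq:frame}
z=\frac23\sum_{i=1}^3(\nu_i\cdot z)\,\nu_i\qquad(z\in\mathbb R^2),
\end{equation}
as one checks on the basis $\nu_1,\nu_2$.

\subsection{Perturbed Euclidean Steiner Tree Problem}

Stack the terminal positions into $t\in\mathbb R^{2n}$ and the Steiner point positions into $s\in\mathbb R^{2k}$.

\begin{prob}[Perturbed problem, after \citealp{RYA}]\label{prob:perturbed}
Let $\mathcal T$ be an ESMT with positions $(\bar t,\bar s)$. Find a matrix $X$ such that $\delta s=X\delta t+o(\|\delta t\|)$ as $\delta t\to0$, whenever $(\bar t+\delta t,\bar s+\delta s)$ are the positions of an ESMT $\mathcal T'$ with the same nodes and edge set.
\end{prob}

We do not assume that $\delta s$ is small. Primes refer to $\mathcal T'$, and we measure the perturbation by
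\[
\varepsilon=\sum_{x\in T}\|\delta t_x\|\le\sqrt n\,\|\delta t\|.
\]

\section{Main Results}\label{sec:main}

We first write down the linearised equations. We then prove one lemma, and apply it once to those equations and once to the perturbed tree.

\subsection{Cost Function and Associated Partial Derivatives}

A \textit{displacement} $a=(a_T,a_S)$ assigns a vector $a_x\in\mathbb R^2$ to each node. For an edge $e$ directed from $x$ to $y$, put $\Delta_ea=a_y-a_x$. Let $\ell_e$ be the length of $e$ in $\mathcal T$, let $u_e$ be its unit direction, and let $\nu_e$ be $u_e$ turned anticlockwise by $\pi/2$. The number $\nu_e\cdot\Delta_ea$ does not depend on the direction chosen for $e$.

The cost function and the two matrices in \eqref{eq:main} are
\[
J(t,s)=\sum_{\{x,y\}\in\mathcal E}\|p_y-p_x\|,\qquad
H=\frac{\partial^2J}{\partial s^2}(\bar t,\bar s),\qquad
G=\frac{\partial^2J}{\partial t\,\partial s}(\bar t,\bar s).
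\]
The gradient of $J$ with respect to a Steiner point $v$ is minus the sum of the unit directions leaving $v$. The derivative of $z\mapsto z/\|z\|$ at $\ell_eu_e$ is $(I_2-u_eu_e^\top)/\ell_e=\nu_e\nu_e^\top/\ell_e$. Hence
\begin{equation}\label{eq:linear}
(Ha_S+Ga_T)_v=-\sum_{e\text{ leaving }v}\frac{\nu_e\cdot\Delta_ea}{\ell_e}\,\nu_e .
\end{equation}

\subsection{First-Order Algorithm}

Fix a Steiner point $v$ and label its edges $1,2,3$. The \textit{branch} $B_i$ consists of the edges, directed away from $v$, of the paths that leave $v$ along edge $i$ and stop at the first terminal they meet. Put $B=B_1\cup B_2\cup B_3$. Let $\partial B_i$ and $\partial B$ be the sets of edges of $B_i$ and $B$ that end at a terminal, and for such an edge let $\delta t_e$ be the perturbation of that terminal. By \ref{P1}, the branches are disjoint and these terminals are distinct.

Suppose vectors $f_e$ change sign when $e$ is reversed, and sum to zero over the edges leaving each Steiner point. By \ref{P2}, this holds for $u$, $\nu$ and $u'$. For every displacement with $a_T=\delta t$ we have the telescoping sum
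\begin{equation}\label{eq:telescope}
\sum_{e\in B_i}f_e\cdot\Delta_ea=\sum_{e\in\partial B_i}f_e\cdot\delta t_e-f_i\cdot a_v .
\end{equation}
Indeed, each Steiner point $x\ne v$ on the branch has all three of its edges in $B_i$, so the terms in $a_x$ cancel.

For positive edge weights $w_e$, write $w(A)=\sum_{e\in A}w_e$ and define
\begin{equation}\label{eq:F}
F_v(w)=\frac23\sum_{i=1}^3\Big(m_i-\frac{w(B_i)}{w(B)}\,m\Big)\nu_i,
\qquad m_i=\sum_{e\in\partial B_i}\nu_e\cdot\delta t_e,
\qquad m=\sum_{i=1}^3m_i .
\end{equation}
Since $|m|\le\sum_i|m_i|\le\varepsilon$, we have $\|F_v(w)\|\le\frac43\varepsilon$ \textit{whatever the weights}.

\begin{lem}\label{lem:branch}
Let $w$ be positive edge weights and let $a$ be a displacement with $a_T=\delta t$. Suppose that at each Steiner point the ratio $(\nu_e\cdot\Delta_ea)/w_e$ is the same on the three edges. Then $a_v=F_v(w)$ for every $v\in S$.
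\end{lem}

\begin{proof}
The edges of $B$ are connected through Steiner points, so the ratio has a single value $c$ on $B$. With $f=\nu$, equation \eqref{eq:telescope} reads $c\,w(B_i)=m_i-\nu_i\cdot a_v$. Summing over $i$ gives $c\,w(B)=m$. Thus $\nu_i\cdot a_v=m_i-m\,w(B_i)/w(B)$, and \eqref{eq:frame} gives the claim.
\end{proof}

Taking the old lengths as weights solves the linearised equations.

\begin{thm}\label{thm:hessian}
For every planar ESMT, the Hessian $H$ is nonsingular. The matrix $X=-H^{-1}G$ is given by $(X\delta t)_v=F_v(\ell)$.
\end{thm}

\begin{proof}
Suppose $Ha_S+G\,\delta t=0$, and put $a_T=\delta t$. At each Steiner point, \eqref{eq:linear} is then a linear relation among the three normals, so its three coefficients are equal. Lemma~\ref{lem:branch} gives $a_v=F_v(\ell)$ for all $v\in S$. For $\delta t=0$ this says that $Ha_S=0$ implies $a_S=0$. For general $\delta t$ it is the stated formula.
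\end{proof}

Taking the new lengths as weights gives the main theorem.

\begin{thm}[First-order approximation theorem]\label{thm:main}
Let $\mathcal T$ and $\mathcal T'$ be planar ESMTs with the same nodes and edge set, and with positions $(\bar t,\bar s)$ and $(\bar t+\delta t,\bar s+\delta s)$. If $\varepsilon<\frac14\min_e\ell_e$, then $\delta s_v=F_v(\ell')$ for every $v\in S$, and
\[
\delta s=-H^{-1}G\,\delta t+O(\|\delta t\|^2),
\]
with an implied constant depending only on $\mathcal T$.
\end{thm}

The bound on $\varepsilon$ holds for all sufficiently small $\delta t$, so the theorem contains \eqref{eq:main} and solves Problem~\ref{prob:perturbed}. The bound serves only to prevent the cyclic order of the edges at a Steiner point from being reversed.

\begin{proof}
Let $a=(\delta t,\delta s)$, so that $\Delta_ea=\ell'_eu'_e-\ell_eu_e$. Let $\theta_e\in(-\pi,\pi]$ be the signed angle from $u_e$ to $u'_e$. For any $v\in S$, take $f=u'-u$ in \eqref{eq:telescope} and sum over $i$:
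\begin{equation}\label{eq:turn}
\sum_{e\in B}(\ell_e+\ell'_e)(1-\cos\theta_e)=\sum_{e\in\partial B}(u'_e-u_e)\cdot\delta t_e\le2\varepsilon<\tfrac12\min_e\ell_e .
\end{equation}
Hence $|\theta_e|<\pi/3$ on $B$. By \ref{P2} in both trees, the three angles $\theta_e$ at $v$ differ by integer multiples of $2\pi/3$, so they are equal. Since $\nu_e\cdot\Delta_ea=\ell'_e\sin\theta_e$, Lemma~\ref{lem:branch} applies with $w=\ell'$ and gives $\delta s_v=F_v(\ell')$.

In particular every node moves by at most $\frac43\varepsilon$, so $\ell'_e-\ell_e=O(\varepsilon)$. The length fractions $\lambda_i=\ell(B_i)/\ell(B)$ and $\lambda'_i=\ell'(B_i)/\ell'(B)$ therefore differ by $O(\varepsilon)$. By Theorem~\ref{thm:hessian} and $|m|\le\varepsilon$,
\begin{equation}\label{eq:error}
\delta s_v-(X\delta t)_v=F_v(\ell')-F_v(\ell)=\frac23\,m\sum_{i=1}^3(\lambda_i-\lambda'_i)\,\nu_i=O(\varepsilon^2),
\end{equation}
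which completes the proof.
\end{proof}

The following by-product is not needed for either theorem.

\begin{rem}[An explicit constant]
Under the hypotheses of Theorem~\ref{thm:main},
\[
\|\delta s_v-(X\delta t)_v\|\le\frac{4\varepsilon^2}{\ell(B)} .
\]
To see this, let $\theta$ be the common value of $\theta_e$ on $B$. Put $\eta_i=\ell'(B_i)\cos\theta-\ell(B_i)$ and $\eta=\sum_i\eta_i$. With $f=u$, equation \eqref{eq:telescope} gives $\eta_i=\sum_{e\in\partial B_i}u_e\cdot\delta t_e-u_i\cdot\delta s_v$. Hence $|\eta|\le\varepsilon$ and $\sum_i|\eta_i|\le5\varepsilon$. The identity $\ell(B)(\lambda'_i-\lambda_i)=\eta_i-\lambda'_i\eta$ now gives $\sum_i|\lambda'_i-\lambda_i|\le6\varepsilon/\ell(B)$, and the bound follows from \eqref{eq:error}.
\end{rem}

\section{Numerical Examples}\label{sec:examples}

Formula \eqref{eq:F} can be evaluated by hand, with no matrix inversion. Decimals are rounded to three places.

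\subsection{Example 1: Three terminals}

Following \citet{RYA}, take the terminals $(0,0)$, $(1,0)$ and $(0,1)$. The Steiner point is $(0.211,0.211)$, the length fractions are $\lambda=(0.155,0.423,0.423)$, and
\[
\nu_1=(0.707,-0.707),\qquad \nu_2=(0.259,0.966),\qquad \nu_3=(-0.966,-0.259).
\]
By Theorem~\ref{thm:hessian}, the block of $X$ for terminal $i$ is $\frac23\big(\nu_i-\sum_j\lambda_j\nu_j\big)\nu_i^\top$. Thus
\[
X=\begin{bmatrix}
0.423&-0.423&0.077&0.289&0.500&0.134\\
-0.423&0.423&0.134&0.500&0.289&0.077
\end{bmatrix},
\]
which agrees with the matrix they obtain by inverting the Hessian.

Now move the first terminal to $(0.4,0)$, so that $m=m_1=0.283$. This exceeds the bound on $\varepsilon$ in Theorem~\ref{thm:main}. However, the cyclic order is unchanged, so the three angles $\theta_e$ are equal and $\delta s_v=F_v(\ell')$ still holds. The old fractions in \eqref{eq:F} predict the position $(0.380,0.042)$. The new fractions $\lambda'=(0.038,0.338,0.624)$ give $(0.437,0.052)$, which is the true Steiner point.

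\subsection{Example 2: Four terminals}

The ESMT for the terminals $(\pm1,\pm\sqrt3/2)$ has Steiner points $(\pm1/2,0)$ and five edges of unit length. At either Steiner point the length fractions are $3/5,1/5,1/5$. Move the upper right terminal by $h(-\sqrt3/2,1/2)$, so that $m=h$. Formula \eqref{eq:F} predicts the displacement $h(0,2/5)$ for the left Steiner point and $h(-1/\sqrt3,3/5)$ for the right one. With these values $\nu_e\cdot\Delta_ea=h/5$ on all five edges, so \eqref{eq:linear} vanishes, as it should.

\section{Conclusion and future work}\label{sec:conclusion}

For small perturbations that preserve the edge set of a planar ESMT, the true and the linearised motion of a Steiner point obey one formula, and they differ only in three length fractions. This gives both the invertibility of the Hessian and the first-order approximation theorem. The argument does not decide when the edge set is preserved. It also relies on the edges at a Steiner point turning through a common angle, so an extension to higher dimensions, or to the soft obstacles proposed by \citet{RYA}, would need a substitute for that fact.

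\end{document}
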